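# Controlling False Discoveries with Slow Learners via Agent-X Importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-agnostic inference on variable importance usually asks the learner to converge faster than $n^{-1/4}$. Wen, Ren and Zou use such a rate to show that their Model-Agnostic Selection (MAS) procedure controls the false discovery rate (FDR). We determine how accurate the learner actually has to be. For a broad class of dependent covariates, the null agent-X importances of any single fitted model lie in an $\ell_q$ ball whose radius does not depend on the dimension. For a randomly placed constant agent, the critical exponent is $\bar q=\max(2,\nu)$, where $\nu$ is the largest variance inflation factor or its non-Gaussian analogue. Consequently, if MAS makes $s$ discoveries, it tolerates an estimation error of nearly $n^{-1/4}s^{1/(2\bar q)}$. The exponent is sharp, since beyond it the FDR can tend to one. We also find the sharp exponent for permutation-type agents, which is never better, and show that leave-one-covariate-out statistics have no such tolerance.

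## 1 Introduction

Black-box predictors are widely used to decide which of many covariates matter for a response. The guarantees behind such decisions depend on the accuracy of the predictor, which is often poor when many covariates are relevant. It is therefore useful to know how much inaccuracy a selection rule can absorb.

Let $X=(X_1,\ldots,X_p)^{\mathrm T}$ be the covariates and $Y$ the response. Leave-one-covariate-out (LOCO) importance compares a full model with a model refitted without $X_j$. Inference for it, as in debiased machine learning, rests on an error of order $o(n^{-1/4})$ [7, 16]. Wen et al. [15] introduced agent-X importance, which keeps the fitted model and replaces $X_j$ by an agent, such as a constant. Their MAS procedure avoids $p$ refits. Their sufficient condition for FDR control is again of fourth-root type: an error $o_p\{(n\log p)^{-1/4}\}$, in a norm that also controls the error after each replacement.

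Other methods relax the demand on the predictor by modelling the covariates. Model-X knockoffs use their joint law [5], and semi-knockoffs use their conditional means [14]. Conditional permutation importance identifies a null covariate when either the predictor or a conditional sampler is accurate [13]. Without such modelling, replacing a correlated covariate forces the model to extrapolate and can make a null covariate look important [6, 10].

The closest quantitative work relates the error of an individual importance to the excess risk [12, 13], or bounds the error of sequential and Shapley importances by the prediction error [19]. The robustness of the selection threshold has been studied through the sign odds of individual null statistics [2, 18]. FDR control, however, can survive badly biased null statistics if there are few of them. MAS computes all its statistics from the same fitted models, which raises a question that, to our knowledge, has not been asked: *how many null covariates can one model make look important at the same time?*

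### 1.1 Main ideas and contributions

1. *Summability of null importances.* The $q$th powers of the null importances have a sum bounded by the model's error, with a constant independent of $p$. We assume sub-Gaussian marginals and a log-density with bounded Hessian. The fitted model is arbitrary, and its error is measured only under the law of $X$.

2. *FDR control with slow learners.* An error $\epsilon$ costs MAS about $(\sqrt n\,\epsilon^2)^q$ additional false discoveries at most. The fourth-root condition makes this number vanish. It is enough that it be small relative to the number of discoveries.

3. *Sharp exponents.* The critical exponent is $\max(2,\nu)$ for a constant agent and $\max\{2,\nu+\sqrt{\nu(\nu-1)}\}$ for an independent copy. With LOCO statistics, the fourth-root rate cannot be relaxed however many discoveries are made. Sharing one fit thus has a statistical benefit as well as a computational one.

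Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

## 2 Model-Agnostic Selection with a Fitted Model

### 2.1 Agents and fitted importance

Let $x^{j,t}$ be the vector $x$ with its $j$th coordinate set to $t$, and put $X^j=X^{j,\tilde X_j}$ for an agent $\tilde X_j$. We study two agents from [15].

- **Constant agent:** $\tilde X_j=c$ for all covariates and observations. The number $c$ is drawn once, uniformly from a fixed bounded interval $I$, independently of the data and the learner.
- **Copy agent:** $\tilde X_j$ is drawn from the marginal law of $X_j$, independently for each observation. This is the population form of permutation importance [4].

Drawing $c$ at random is our only change to MAS. For example, $I$ may be a short interval around the value $z_{0.95}$ recommended in [15].

Let $\ell(y,u)$ be a loss, let $f^*$ be an optimal predictor, and fix a version of the conditional excess loss
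$$e(x,u)=E\{\ell(Y,u)-\ell(Y,f^*(x))\mid X=x\}.$$
The null set $\mathcal H_0$ consists of those $j$ for which neither $f^*(x)$ nor $e(x,u)$ depends on $x_j$. For squared loss, $e(x,u)=\{u-f^*(x)\}^2$, so these are the covariates absent from the regression function. When $X$ has a positive density, versions can be chosen so that $\mathcal H_0$ contains every $j$ with $Y\perp\!\!\!\perp X_j\mid X_{-j}$.

With $c$ held fixed, define for a model $f$ and a bounded function $h$
$$\psi_j(f)=E\ell(Y,f(X^j))-E\ell(Y,f(X)),\qquad T_jh=Eh(X^j)-Eh(X).$$
The agent-X importance of [15] is $\psi_j(f^*)$. For a null $j$ we have $e(X,f(X^j))=e(X^j,f(X^j))$. Hence
$$\psi_j(f)=T_jh_f\quad(j\in\mathcal H_0),\qquad\text{where } h_f(x)=e(x,f(x)).\tag{2.1}$$
All the null biases are therefore linear functionals of the single function $h_f$.

We write $\varphi_j=\inf_fE\ell(Y,f(X_{-j}))-E\ell(Y,f^*(X))$ for the LOCO importance, and $\|g\|_r=\{E|g(X)|^r\}^{1/r}$.

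### 2.2 The MAS procedure

Fix $K\ge2$, and let $n$ be a multiple of $2K$. Divide $n$ independent observations into $K$ equal folds $\mathcal D_k$, and fit $\hat f_k$ without using $\mathcal D_k$. For $i\in\mathcal D_k$, put
$$\ell_i=\ell(Y_i,\hat f_k(X_i)),\qquad \ell_{ji}=\ell(Y_i,\hat f_k(X_i^j)).$$
Independently for each $j$, split every fold at random into equal halves, labelled $\zeta_{ji}=1$ and $\zeta_{ji}=-1$. The statistics are
$$\hat\psi_j=\frac2n\sum_{i:\,\zeta_{ji}=1}\ell_{ji}-\frac2n\sum_{i:\,\zeta_{ji}=-1}\ell_i,\qquad \hat\beta_j=\frac1n\sum_i\ell_{ji},\qquad W_j=\hat\beta_j\hat\psi_j.$$
At level $\alpha\in(0,1)$, MAS selects $\mathcal A=\{j:W_j\ge L\}$. As in [1], $L$ is the smallest positive $t\in\{|W_1|,\ldots,|W_p|\}$ satisfying
$$\#\{j:W_j\le-t\}\le\alpha\,(1\vee\#\{j:W_j\ge t\}),\tag{2.2}$$
and $L=\infty$ if there is none. The false discovery proportion is $\mathrm{FDP}=|\mathcal A\cap\mathcal H_0|/(1\vee|\mathcal A|)$, and $\mathrm{FDR}=E(\mathrm{FDP})$.

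## 3 Theoretical Results

### 3.1 FDR control

**Assumption 1 (Covariates).** $X$ has a density $e^{-H}$ with $H\in C^2(\mathbb R^p)$. There are constants $\nu>1$ and $\lambda$ such that, for all $j$, $t$ and $x$: (a) $Ee^{tX_j}\le e^{t^2/2}$; (b) $\partial_j^2H(x)\le\nu$; (c) $\|\nabla^2H(x)\|_{\rm op}\le\lambda$.

For standardized Gaussian covariates with correlation matrix $\Sigma$, the constant $\nu$ bounds the variance inflation factors $(\Sigma^{-1})_{jj}$, and $\lambda$ bounds $1/\lambda_{\min}(\Sigma)$. The largest eigenvalue is unrestricted, so strong common factors are allowed. We do not assume log-concavity or a sparse dependence graph. The procedure uses none of $H$, $\nu$ and $\lambda$.

**Assumption 2 (Loss).** For some $M\ge1$: (a) $0\le\ell\le M$, and $\ell(y,\cdot)$ is $M$-Lipschitz; (b) $0\le e(x,u)\le M\{u-f^*(x)\}^2$; (c) $\mathrm{Var}\{\ell(Y,f^*(X))\}\ge1/M$.

Parts (a) and (b) hold for squared loss with bounded responses and predictions. They also hold for the loss $(y-u)^2/\{1+(y-u)^2\}$ with additive Gaussian noise and unbounded $f^*$. Part (c) ensures that resplitting produces nondegenerate noise.

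Define
$$q_*=\begin{cases}\nu&\text{for the constant agent},\\ \nu+\sqrt{\nu(\nu-1)}&\text{for the copy agent},\end{cases}\qquad\bar q=\max(2,q_*).$$
We call $q$ *admissible* if $q\ge2$ and $q>q_*$.

**Theorem 1.** *Suppose that Assumptions 1–2 hold. Let $q$ be admissible and $\eta\in(0,1)$. For $\epsilon>0$, let $\mathcal E_\epsilon$ be the event $\max_k\|\hat f_k-f^*\|_{2q}\le\epsilon$. Then, for every learner and all $n$ and $p$,*
$$E\Big[\big\{|\mathcal A\cap\mathcal H_0|-(\alpha+\eta)|\mathcal A|\big\}_+\,\mathbb I(\mathcal E_\epsilon)\Big]\le C\Big\{1+(\sqrt n\,\epsilon^2)^q+p\exp\Big(-\frac{\gamma}{\epsilon+n^{-1/4}}\Big)\Big\},$$
*where $C,\gamma>0$ depend only on $q,\nu,\lambda,M,K,I$ and $\eta$.*

In the asymptotic statements below, these parameters are fixed and $n\to\infty$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\Pr(\mathcal E_{\epsilon_n})\to1$ and $(\epsilon_n+n^{-1/4})\log p\to0$. Let $s_n\to\infty$ satisfy*
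$$\epsilon_n=o\big(n^{-1/4}s_n^{1/(2q)}\big).\tag{3.1}$$

*(a) We have $\mathrm{FDP}\cdot\mathbb I(|\mathcal A|\ge s_n)\le\alpha+o_p(1)$.*

*(b) Suppose also that some set $\mathcal S$ of $s_n$ covariates satisfies $\min_{j\in\mathcal S}\varphi_j/\{\epsilon_n^2+\sqrt{(\log p)/n}\}\to\infty$. Then $\Pr(\mathcal S\subseteq\mathcal A)\to1$ and $\limsup\mathrm{FDR}\le\alpha$.*

Part (a) depends on the signals only through the observed number of discoveries. Under (3.1), some null statistics may have biases far larger than their standard errors, so the asymptotic linearity used in [15] need not hold.

**Remark 1.** Consider a sparse linear model with Gaussian covariates and noise, $p_1$ signals, and $p$ polynomial in $n$. Suppose that a linear learner attains $\epsilon_n^2\asymp p_1(\log p)/n$, and that a fixed fraction of the signals satisfy (b) for the bounded loss above. Up to logarithms, the fourth-root condition requires $p_1\ll\sqrt n$. Corollary 1 permits $p_1\ll n^{q/(2q-2)}$, which becomes $p_1\ll n$ when $q_*<2$.

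**Remark 2.** Theorem 1 averages over $c$. By Markov's inequality, for a given law and learner, it holds with $BC$ in place of $C$ for every fixed $c$ outside a fraction $1/B$ of $I$. Theorem 3(b) shows that exceptional constants can exist.

### 3.2 Summability of null importances

Theorem 1 rests on the following inequality. Here $E_c$ averages over the constant agent and is omitted for the copy agent.

**Theorem 2.** *Suppose that Assumption 1 holds and $q$ is admissible. There is a constant $C=C(q,\nu,\lambda,I)$ such that every bounded Borel function $h$ satisfies*
$$E_c\sum_{j=1}^p|T_jh|^q\le C\|h\|_q^q.\tag{3.2}$$
*Consequently, under Assumption 2, every model $f$ satisfies*
$$E_c\sum_{j\in\mathcal H_0}|\psi_j(f)|^q\le CM^q\min\big(1,\|f-f^*\|_{2q}^{2q}\big).\tag{3.3}$$

Even an arbitrarily bad model therefore gives importance above $t$ to only $O(t^{-q})$ null covariates on average, however large $p$ is.

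For the constant agent, $c\mapsto T_jh$ is the partial dependence function of $h$ [8] minus $Eh(X)$. With independent covariates and $q=2$, inequality (3.2) follows from the orthogonality of main effects in Hoeffding's decomposition [9]. Brascamp–Lieb-type inequalities such as those in [3] extend this to the conditional expectations $E(h\mid X_j)$ under dependence. Those cannot obey a dimension-free bound when there is a strong common factor, whereas partial dependence functions still do.

**Remark 3.** Assumption 1(c) cannot be dropped. Take centered Gaussian covariates whose precision matrix is the identity plus $\mathbf 1\mathbf 1^{\mathrm T}$. Then (a) and (b) hold with $\nu=2$. For $h(x)=\cos(\sum_jx_j)$, we have $Eh(X)\to e^{-1/2}$, while $|Eh(X^j)|\le e^{-1}+o(1)$ for every $j$. The left side of (3.2) is thus of order $p$.

### 3.3 Sharpness

Put $\rho=(1-1/\nu)^{1/2}$. The *paired design* consists of $m$ independent standard Gaussian pairs $(X_{2i-1},X_{2i})$, each with correlation $\rho$. It satisfies Assumption 1 with $\lambda=2\nu$.

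**Proposition 1.** *Let $q=2$ or $2<q<q_*$. In the paired design, as $m\to\infty$, there are indicator functions $h$ and numbers $u_m\ge\gamma m^{-1/q}$, with $\gamma>0$ fixed, such that $T_jh=u_m$ for odd $j$ and $T_jh\ge-o(u_m)$ for even $j$. For the constant agent, this holds uniformly over $c\in I$.*

Thus (3.2) fails for every exponent below $\bar q$, even with $\sup|h|$ on its right side. The same construction breaks FDR control.

**Theorem 3.** *Fix $\nu>1$ and $\alpha\in(0,1)$. Let $\epsilon_n\le1/4$, and let $s_n\ge1$ grow at most polynomially. In each case below, there are a learner and models for which $\mathrm{FDR}\to1$. The models satisfy Assumptions 1–2 with fixed constants, have $p$ polynomial in $n$, and have exactly $s_n$ non-null covariates, each with $\varphi_j=1/4$.*

*(a) We have $\epsilon_n/(n^{-1/4}s_n^{1/(2q)})\to\infty$ for $q=2$ or some $q\in(2,q_*)$, and the learner satisfies $\sup_x|\hat f_k(x)-f^*(x)|\le\epsilon_n$.*

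*(b) We have $n^{1/4}\epsilon_n\to\infty$, and every fitted function has uniform error at most $\epsilon_n$. Either the agent is a constant known to the learner, or MAS uses LOCO statistics. The latter means $\ell_{ji}=\ell(Y_i,\hat f_{k,-j}(X_{i,-j}))$ for a refitted model $\hat f_{k,-j}$, and $\hat\beta_j=1$.*

*(c) We have $s_n=o(n^{q/2-1})$ for some $q\in(2,q_*)$, and the learner satisfies $\|\hat f_k-f^*\|_2\le n^{-1/2}$.*

When $q_*<2$, Corollary 1 and part (a) locate the boundary exactly at $\epsilon_n\asymp(s_n/n)^{1/4}$. Otherwise they locate it at $n^{-1/4}s_n^{1/(2\bar q)}$, up to an arbitrarily small power of $s_n$.

Part (b) shows that the gain comes from sharing a fit. That the errors of separate LOCO fits need not cancel was observed in [13]. Part (c) shows that a norm stronger than $L_2$ is needed: when $q_*>2$, even root-$n$ accuracy in $L_2$ does not suffice.

The table evaluates $\bar q$ for independent covariates and for two Gaussian designs used in [15]. A smaller value means a stronger guarantee.

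| Correlation | $\nu$ | Constant agent | Copy agent |
|---|---|---|---|
| Independent | near 1 | 2 | 2 |
| Equicorrelation 0.3 | 1.43 | 2 | 2.21 |
| Autoregressive 0.6 | 2.125 | 2.125 | 3.67 |

## 4 Concluding Remarks

The accuracy that MAS needs depends on how many discoveries it makes and on how well each covariate is predicted by the others. Wen et al. [15] note that, in a Gaussian linear model, correlation attenuates LOCO importance by the factor $1-\rho^2$ and leaves agent-X importance unchanged. That factor reappears here as an exponent. In the worst case, a model with uniform error $\epsilon$ can bias $s$ null importances by about $\epsilon^2s^{-\min(1/2,\,1-\rho^2)}$ each with a constant agent. With a copy agent, $1-\rho$ replaces $1-\rho^2$.

Our lower bounds concern MAS with worst-case learners. They do not exclude better behavior for particular learners or other procedures. We have not settled the endpoint $q=q_*\ge2$, and the constants in Theorem 1 are not intended for numerical calibration.

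## Appendix A. Summability of Null Importances

This appendix proves Theorem 2. Inequality (3.3) follows from (3.2), (2.1) and $0\le h_f\le M\min\{1,(f-f^*)^2\}$.

Write $T_{j,c}h=Eh(X^{j,c})-Eh(X)$. For $q\ge2$ with $q>\nu$, and any interval $J=[r,r+1]$, we will show that
$$\Big(\sum_j\int_J|T_{j,c}h|^q\,dc\Big)^{1/q}\le Ce^{\kappa r^2/2+C|r|}\|h\|_q,\qquad\kappa=\frac{\nu(q-1)}{q(q-\nu)}.\tag{A.1}$$
In Steps 1–5, constants depend only on $q$, $\nu$ and $\lambda$.

**Step 1 (Tails of the score).** Put $S_j=\partial_jH$ and $\mu_j(x)=x_j-S_j(x)/\nu$, and let $\mathbf e_j$ be the $j$th unit vector. Assumption 1(b) gives
$$e^{-H(x+t\mathbf e_j)}\ge e^{-H(x)}\exp\{-tS_j(x)-\nu t^2/2\}.\tag{A.2}$$
Multiply by $e^{\theta(x_j+t)}$ and integrate. By Assumption 1(a),
$$E\exp\{\theta X_j-tS_j(X)\}\le\exp(\theta^2/2-\theta t+\nu t^2/2).$$
Taking $t=\theta/\nu-\theta'$ and recalling that $\rho^2=1-1/\nu$, we obtain
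$$E\exp\{\theta\mu_j(X)+\theta'S_j(X)\}\le\exp(\rho^2\theta^2/2+\nu\theta'^2/2).\tag{A.3}$$

**Step 2 (Localization).** Let $\tau(t)=\cos^2(\pi t/2)\,\mathbb I(|t|\le1)$. For integers $l,m$, define
$$\chi_j=\tau(\mu_j-l)\,\tau(S_j-m),\qquad B_j=\{|\mu_j-l|\le1,\ |S_j-m|\le1\}.$$
For each $j$, the functions $\chi_j$ sum to one over $(l,m)$. Each is $C^1$, is supported in $B_j$, and satisfies $|\nabla\chi_j|\le C$ by Assumption 1(c). Thus $T_{j,c}h=\sum_{l,m}T^{lm}_{j,c}h$, where
$$T^{lm}_{j,c}h=E[\chi_j(X)\{h(X^{j,c})-h(X)\}].$$

Markov's inequality and (A.3), with $\theta=l/\rho^2$ and $\theta'=m/\nu$, give
$$\Pr(X\in B_j)\le\omega:=\exp\Big(-\frac{l^2}{2\rho^2}-\frac{m^2}{2\nu}+\frac{|l|}{\rho^2}+\frac{|m|}{\nu}\Big).$$
Regard $T^{lm}$ as mapping functions of $X$ to functions on $\{1,\ldots,p\}\times J$, equipped with counting measure times Lebesgue measure. It respects null sets because the density is positive, and
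$$\|T^{lm}\|_{\infty\to\infty}\le2\omega.\tag{A.4}$$

Put $D=|l|+|m|+|r|+3$, so that $|x_j|\le D$ on $B_j$. Suppose that $x\in B_j$ and that $t$ lies between $x_j$ and some $c\in J$. The function $S_j(x)(t-x_j)+\nu(t-x_j)^2/2$ is convex in $t$. It vanishes at $x_j$ and is at most $\nu\{c-\mu_j(x)\}^2/2$ at $c$. Hence (A.2) gives
$$e^{H(x^{j,t})-H(x)}\le\Lambda:=\exp\{\nu(|r-l|+2)^2/2\}.\tag{A.5}$$

**Step 3 (A divergence representation).** Let $a_j$ be bounded Borel functions supported in $J$. Put $A_j^2=\int a_j^2$ and $\bar a_j=\int a_j$. Define
$$k_j(z,t)=\int_Ja_j(c)\{\mathbb I(z\le t)-\mathbb I(c\le t)\}\,dc,$$
$$v_j(x)=\int k_j(z,x_j)\,\chi_j(x^{j,z})\,e^{H(x)-H(x^{j,z})}\,dz.$$
Equivalently,
$$(v_je^{-H})(x)=\bar a_j\int_{-\infty}^{x_j}(\chi_je^{-H})(x^{j,z})\,dz-\Big(\int_{-\infty}^{x_j}a_j\Big)\int(\chi_je^{-H})(x^{j,z})\,dz.$$
So $v_j$ is locally Lipschitz. With $\partial_j^*v=vS_j-\partial_jv$, we have almost everywhere
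$$u_j:=\partial_j^*v_j=a_j(x_j)\int\chi_j(x^{j,z})\,e^{H(x)-H(x^{j,z})}\,dz-\bar a_j\chi_j(x).$$
Fubini's theorem now gives
$$\sum_j\int_Ja_j(c)\,T^{lm}_{j,c}h\,dc=E\Big\{h(X)\sum_ju_j(X)\Big\}.\tag{A.6}$$

**Step 4 (The $L_2$ bound).** We have $|k_j|\le A_j$, and $k_j(z,t)=0$ unless $t$ lies in the convex hull $J_z$ of $J\cup\{z\}$. Set
$$w_j(x)=\int\mathbb I(x^{j,z}\in B_j,\ x_j\in J_z)\,e^{H(x)-H(x^{j,z})}\,dz.$$
By (A.5), $w_j\le2D\Lambda$. Also, $w_j=0$ when $|x_j|>D$, and $\int w_je^{-H}dx_{-j}\le\omega$ for each fixed $x_j$. Therefore
$$Ew_j^2\le4D^2\Lambda\omega,\qquad E\{a_j(X_j)^2w_j^2\}\le2D\Lambda\omega A_j^2.$$

Differentiate $v_j$ under the integral in the coordinates other than $j$. On the support of the integrand, $|\nabla H(x)-\nabla H(x^{j,z})|\le2D\lambda$. Together with the formulas of Step 3, this gives
$$|v_j|\le A_jw_j,\qquad|\nabla_{-j}v_j|\le CDA_jw_j,\qquad|u_j|\le|a_j(x_j)|w_j+A_j\mathbb I(B_j).$$
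Where $v_j\ne0$, we have $|S_j|\le|m|+1+2D\lambda$. Hence $\partial_jv_j=v_jS_j-u_j$ is bounded as well, and $v_j$ is bounded and globally Lipschitz.

Apply Lemma 1 to each pair $j\ne k$. The off-diagonal part of $\nabla^2H$ has norm at most $2\lambda$, and $\sum_{j\ne k}\partial_kv_j\,\partial_jv_k\le\sum_j|\nabla_{-j}v_j|^2$. Thus
$$E\Big(\sum_ju_j\Big)^2\le\sum_jE\big(u_j^2+|\nabla_{-j}v_j|^2+2\lambda v_j^2\big)\le CD^4\Lambda\omega\sum_jA_j^2.$$
Taking $a_j(c)=T^{lm}_{j,c}h$ in (A.6) and using the Cauchy–Schwarz inequality, we conclude that
$$\|T^{lm}\|_{2\to2}\le CD^2(\Lambda\omega)^{1/2}.\tag{A.7}$$

**Step 5 (Interpolation and summation).** Put $Q=(q-1)/\rho^2$. The Riesz–Thorin theorem, applied to (A.4) and (A.7), yields
$$\|T^{lm}\|_{q\to q}\le CD^{4/q}\Lambda^{1/q}\omega^{1-1/q}\le\exp\Big[\frac{\nu(r-l)^2-Ql^2-(q-1)m^2/\nu}{2q}+CD\Big].$$
Since $q>\nu$, we have $Q-\nu=\nu(q-\nu)/(\nu-1)>0$. With $l_0=-\nu r/(Q-\nu)$,
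$$\nu(r-l)^2-Ql^2=q\kappa r^2-(Q-\nu)(l-l_0)^2.$$
Also, $D\le|l-l_0|+|m|+C|r|+3$. Summing over $(l,m)$ proves (A.1).

**Step 6 (The two agents).** For the constant agent, cover $I$ by finitely many unit intervals and apply (A.1).

For the copy agent, let $p_j$ be the density of $X_j$. Add (A.2) at $t$ and $-t$, fix $x_j=c$, and integrate over $t\in[0,1]$ and $x_{-j}$. With Assumption 1(a), this gives
$$2e^{-\nu/2}p_j(c)\le\Pr(|X_j-c|\le1)\le e^{-c^2/2+|c|}.$$
Since $T_jh=\int T_{j,c}h\;p_j(c)\,dc$, the Hölder and Minkowski inequalities and (A.1) give
$$\Big(\sum_j|T_jh|^q\Big)^{1/q}\le C\|h\|_q\sum_{r\in\mathbb Z}e^{-(1-\kappa)r^2/2+C|r|}.$$
For $q>\nu$, the condition $\kappa<1$ is equivalent to $q>\nu+\sqrt{\nu(\nu-1)}$. The series therefore converges. ∎

## Appendix B. Proofs of the Other Results

### B.1 Proof of Theorem 1

Put $\delta=\epsilon+n^{-1/4}$, $g_k=\hat f_k-f^*$ and $\eta'=\eta/7$. Constants may change from line to line. We may assume $\delta\le M^{-3/2}/2$, since otherwise the trivial bound $p$ suffices.

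**Step 1 (Total bias).** For $j\in\mathcal H_0$, let $b_{jk}=\psi_j(\hat f_k)$ and $d_{jk}=T_j(g_k^2\wedge1)$. Because $c$ is independent of $\hat f_k$, Theorem 2 applies conditionally on $\hat f_k$. It gives
$$E\Big\{\mathbb I(\mathcal E_\epsilon)\sum_k\sum_{j\in\mathcal H_0}\big(|\sqrt n\,b_{jk}|^q+|\sqrt n\,d_{jk}|^q\big)\Big\}\le C(\sqrt n\,\epsilon^2)^q.\tag{B.1}$$

**Step 2 (Resplitting noise).** Write $\sqrt n\,\hat\psi_j=m_j+N_j$, where
$$m_j=n^{-1/2}\sum_i(\ell_{ji}-\ell_i),\qquad N_j=n^{-1/2}\sum_i\zeta_{ji}U_{ji},\qquad U_{ji}=\ell_{ji}+\ell_i.$$
Generate each balanced split by pairing the fold uniformly at random and tossing a fair coin for each pair. Let $\mathcal F$ contain all randomness except these coins.

Given $\mathcal F$, the $N_j$ are independent and symmetric. Each is a sum of independent centered terms bounded by $2M/\sqrt n$, with total variance
$$\sigma_j^2=n^{-1}\sum_{\text{pairs }\{i,i'\}}(U_{ji}-U_{ji'})^2.$$

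**Step 3 (Regular null covariates).** Let $\xi_{jk}=n^{-1/2}\sum_{i\in\mathcal D_k}(\ell_{ji}-\ell_i-b_{jk})$. Call $j\in\mathcal H_0$ *regular* if
$$\max_k|\xi_{jk}|\le\sqrt\delta\qquad\text{and}\qquad\sigma_j^2\ge1/(2KM).$$

Condition on $\hat f_k$ and $c$, and suppose that $\|g_k\|_{2q}\le\epsilon$ and $|d_{jk}|\le n^{-1/2}$. Then $g_k^2\wedge1$ has mean at most $\delta^2$ at both $X$ and $X^j$. By Assumption 2(a), for $i\in\mathcal D_k$, both $\ell_i$ and $\ell_{ji}$ are within $M\delta$ of $\ell(Y_i,f^*(X_i))$ in conditional $L_2$. This has two consequences.

First, Bernstein's inequality and $n^{-1/2}\le\delta^2$ show that $|\xi_{jk}|>\sqrt\delta$ has conditional probability at most $2e^{-\gamma/\delta}$.

Second, $U_{ji}$ has conditional standard deviation at least $2M^{-1/2}-2M\delta\ge M^{-1/2}$. Given the pairing, the $n/(2K)$ squared differences in fold $k$ are independent and bounded, with mean at least $2/M$. By Hoeffding's inequality, $\sigma_j^2<1/(2KM)$ has conditional probability at most $e^{-\gamma n}$.

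Inequality (B.1) bounds the expected number of pairs $(j,k)$ with $|d_{jk}|>n^{-1/2}$ on $\mathcal E_\epsilon$. Consequently,
$$E\big[\mathbb I(\mathcal E_\epsilon)\,\#\{\text{irregular nulls}\}\big]\le C(\sqrt n\,\epsilon^2)^q+Cpe^{-\gamma/\delta}.\tag{B.2}$$

**Step 4 (Comparison of the two tails).** Define
$$\Delta_j=\sup_{t>0}\big\{\Pr(W_j\ge t\mid\mathcal F)-(1+\eta')\Pr(W_j\le-t\mid\mathcal F)\big\}_+\le1.$$
If $\hat\beta_j=0$, then $\Delta_j=0$. Otherwise, by symmetry, the two probabilities are those of $N_j\ge t'-m_j$ and $N_j\ge t'+m_j$, where $t'=\sqrt n\,t/\hat\beta_j$.

For regular $j$, apply Lemma 2 with $u=\sqrt\delta$ to both tails. Its error is at most $Ce^{-\gamma\sqrt{n\delta}}\le Ce^{-\gamma/\delta}$. Then apply Lemma 3 with
$$a=(|m_j|+\sqrt\delta)/\sigma_j\le C\big(\sqrt n\max_k|b_{jk}|+\sqrt\delta\big).$$
Considering which of the last two terms is larger, and using $e^{-\gamma/x^2}\le Cx^q$, we get
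$$\Delta_j\le C\sum_k|\sqrt n\,b_{jk}|^q+Ce^{-\gamma/\delta}.$$
Together with (B.1) and (B.2), this gives
$$E\Big\{\mathbb I(\mathcal E_\epsilon)\sum_{j\in\mathcal H_0}\Delta_j\Big\}\le C(\sqrt n\,\epsilon^2)^q+Cpe^{-\gamma/\delta}.\tag{B.3}$$

**Step 5 (The threshold).** Apply Lemma 4, conditionally on $\mathcal F$, to the null $W_j$ and to their negatives. We obtain a nonnegative variable $\Xi$ with $E\Xi\le C$ such that, for all $t>0$,
$$\sum_{j\in\mathcal H_0}\mathbb I(W_j\ge t)\le(1+\eta')^3\sum_{j\in\mathcal H_0}\mathbb I(W_j\le-t)+2\sum_{j\in\mathcal H_0}\Delta_j+\Xi.$$
If $\mathcal A\ne\emptyset$, take $t=L$. By (2.2), the first term on the right is at most $(1+\eta')^3\alpha|\mathcal A|\le(\alpha+\eta)|\mathcal A|$. The theorem follows from (B.3). ∎

### B.2 Proof of Corollary 1

The bound in Theorem 1 is $o(s_n)$. By Markov's inequality, $\Pr(\mathrm{FDP}>\alpha+2\eta,\ |\mathcal A|\ge s_n)\to0$ for each $\eta$. This proves (a).

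For (b), put $V^*=E\ell(Y,f^*(X))$. Assumptions 2(a) and 2(c) imply $V^*\ge M^{-2}$. Given its agent, $\hat f_k(X^j)$ is a function of $X_{-j}$, so its risk is at least $V^*+\varphi_j$. On $\mathcal E_{\epsilon_n}$, the risk of $\hat f_k(X)$ is at most $V^*+M\epsilon_n^2$.

Let $u=M\epsilon_n^2+C\sqrt{(\log p)/n}$. Apply Hoeffding's inequality within each fold and take a union bound. With probability tending to one,
$$\hat\psi_j\ge\varphi_j-u\qquad\text{and}\qquad M^{-2}/2\le\hat\beta_j\le M\qquad\text{for all }j.$$
Then every $W_j$ is at least $-Mu$, while $t=\min_{j\in\mathcal S}W_j$ exceeds $Mu$ for large $n$. This $t$ satisfies (2.2), so $\mathcal S\subseteq\mathcal A$. Part (a) and $\mathrm{FDP}\le1$ complete the proof. ∎

### B.3 Proof of Proposition 1

For $G\subset\mathbb R^2$, let $\pi_0$ be the probability that a pair lies in $G$. Let $\pi_1$ and $\pi_2$ be this probability after the first or second coordinate, respectively, is replaced by its agent. For an integer $r$, set
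$$h(x)=\mathbb I\Big[\sum_{i=1}^m\mathbb I\{(x_{2i-1},x_{2i})\in G\}>r\Big],\qquad\theta=\Pr\{\mathrm{Bin}(m-1,\pi_0)=r\}.$$
Conditioning on the other pairs gives
$$T_{2i-1}h=(\pi_1-\pi_0)\theta,\qquad T_{2i}h=(\pi_2-\pi_0)\theta\ge-\pi_0\theta.\tag{B.4}$$
Choose $r$ to be a mode of the binomial law. Chebyshev's inequality gives $\theta\ge3/\{4(1+4\sqrt{m\pi_0})\}$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. For the constant agent, take $G=\{x_1\in I,\ x_2>t\}$. For every $c\in I$,
$$\pi_0=\int_I\phi(x)\,\bar\Phi\{\sqrt\nu\,(t-\rho x)\}\,dx,\qquad\pi_1=\bar\Phi(t).$$
For the copy agent, note that $q_*=1/(1-\rho)$, and take $G=\{x_2-x_1>t\}$. Then
$$\pi_0=\bar\Phi\big(t/\sqrt{2(1-\rho)}\big),\qquad\pi_1=\pi_2=\bar\Phi(t/\sqrt2).$$
In both cases,
$$\pi_1=\pi_0^{1/q_*+o(1)}\qquad\text{as }t\to\infty.\tag{B.5}$$

If $q=2$, take $t=-\infty$ for the constant agent and $t=1$ for the copy agent. Then $\pi_1-\pi_0$ is a positive constant, $\pi_2\ge\pi_0$, and $\theta\ge\gamma m^{-1/2}$.

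If $2<q<q_*$, choose $t$ so that $\pi_0=1/m$. Then $\theta\ge3/20$. By (B.5), $\pi_1m^{1/q}\to\infty$ and $\pi_0=o(\pi_1)$. In either case, (B.4) gives the claim. ∎

### B.4 Proof of Theorem 3

Append $s=s_n$ independent standard normal covariates to the paired design, with $s=o(m)$ and $m$ polynomial in $n$. Let
$$f^*(x)=\frac12\prod_{j>2m}\mathrm{sign}(x_j),\qquad Y=f^*(X)+\varepsilon,$$
where $\varepsilon$ is independent of $X$ and uniform on $[-1/4,1/4]$. Use squared loss with predictions in $[-1,1]$. Assumptions 1–2 hold, the first $2m$ covariates are null, and the others have $\varphi_j=1/4$.

**Step 1 (A criterion for failure).** Suppose that the fitted functions are nonrandom, and condition on $c$. Assume that there is a sequence $u$ with $\sqrt n\,u\to\infty$ such that $m$ null covariates have $E\hat\psi_j\ge u$, and all covariates have $E\hat\psi_j\ge-o(u)$. We claim that $\mathrm{FDR}\to1$.

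By Hoeffding's inequality, all $\hat\beta_j$ lie in $[M^{-2}/2,M]$ with probability tending to one. Also, $\mathrm{Var}(\hat\psi_j)\le M^2/n$. By the Chebyshev and Markov inequalities, only $o_p(m)$ indices satisfy $|\hat\psi_j-E\hat\psi_j|>u/(8M^3)$.

At $t=u/(4M^2)$, therefore, at least $m-o_p(m)$ null statistics exceed $t$, and only $o_p(m)$ statistics are at most $-t$. The smallest $|W_j|\ge t$ gives the same two counts in (2.2) as $t$, so it satisfies (2.2) with probability tending to one. MAS then selects at least $m-o_p(m)$ nulls and at most $s=o(m)$ non-nulls. This proves the claim.

**Step 2 (The learners).** In each construction below, non-null covariates have $E\hat\psi_j\ge1/4-1/16>0$. It remains to check the nulls.

For (a), take $m=\lceil\{s(\sqrt n\,\epsilon_n^2)^q\}^{1/2}\rceil$ and $\hat f_k=f^*+\epsilon_nh$, with $h$ from Proposition 1. By (2.1), the null means are $\epsilon_n^2T_jh$. Step 1 applies with $u=\epsilon_n^2u_m$.

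For (b), take $m=ns$. If the constant $c$ is known, let
$$\hat f_k=f^*+\epsilon_n\,\mathbb I(x_j=c\text{ for some }j\le2m).$$
For LOCO, let $\hat f_k=f^*$ and $\hat f_{k,-j}=E(Y\mid X_{-j})+\epsilon_n$. In both cases, every null mean equals $u=\epsilon_n^2$.

For (c), take $m=\lceil n^{q/2-1}\rceil$. Use the function $h$ of Section B.3 with $r=0$ and $\pi_0=1/(nm)$, and set $\hat f_k=f^*+h/4$. Then $\|\hat f_k-f^*\|_2^2\le m\pi_0=1/n$ and $\theta\to1$. By (B.4) and (B.5), Step 1 applies with
$$u=(\pi_1-\pi_0)\theta/16=n^{-q/(2q_*)+o(1)}\gg n^{-1/2}.\qquad∎$$

### B.5 Basic lemmas

The first lemma is a standard commutation identity. Its Gaussian case is the covariance formula for the divergence operator [11, Section 1.3].

**Lemma 1.** *Under Assumption 1, bounded Lipschitz functions $v,w$ satisfy*
$$E(\partial_j^*v\;\partial_k^*w)=E(\partial_kv\;\partial_jw)+E(vw\,\partial_j\partial_kH).$$

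*Proof.* For smooth compactly supported functions, integrate by parts twice and use $\partial_j\partial_k^*w=\partial_k^*\partial_jw+w\,\partial_j\partial_kH$. In general, truncate and mollify, so that the functions and their gradients converge boundedly almost everywhere. Dominated convergence applies because $ES_j^2<\infty$ by (A.3). ∎

**Lemma 2 (Zaitsev [17, Theorem 1.1], for half-lines).** *Let $N$ be a sum of independent centered variables bounded in absolute value by $\tau$, with total variance $\sigma^2>0$. There are absolute constants $C,\gamma>0$ such that, for all $x\in\mathbb R$ and $u>0$,*
$$\bar\Phi\{(x+u)/\sigma\}-Ce^{-\gamma u/\tau}\le\Pr(N\ge x)\le\bar\Phi\{(x-u)/\sigma\}+Ce^{-\gamma u/\tau}.$$

**Lemma 3.** *For each $\eta\in(0,1)$, there are $C,\gamma>0$ such that, for all $t\ge0$ and $a>0$,*
$$\bar\Phi(t-a)\le(1+\eta)\bar\Phi(t+a)+Ce^{-\gamma/a^2}.$$

*Proof.* The standard bound $\phi(x)/\bar\Phi(x)\le1+x_+$ gives $\bar\Phi(t-a)\le e^{2a(1+t+a)}\bar\Phi(t+a)$. Put $b=\frac12\log(1+\eta)$. If $a(1+t+a)\le b$, the claim follows.

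Otherwise $t-a>b/a-1-2a$, which is at least $b/(2a)$ for $a$ below some $a_0(\eta)$. In that case $\bar\Phi(t-a)\le e^{-b^2/(8a^2)}$. For $a\ge a_0$, enlarge $C$. ∎

**Lemma 4.** *For finitely many independent variables $W_j$, let $R(t)=\sum_j\mathbb I(W_j\ge t)$. For each $\eta\in(0,1)$, both*
$$\sup_{t>0}\{R(t)-(1+\eta)ER(t)\}_+\qquad\text{and}\qquad\sup_{t>0}\{ER(t)-(1+\eta)R(t)\}_+$$
*have expectations bounded by a constant depending only on $\eta$.*

*Proof.* For each integer $i\ge0$, consider the interval on which $i\le ER(t)<i+1$, if it is nonempty. The supremum and infimum of $R$ there are sums of independent Bernoulli variables with means in $[i,i+1]$.

On this interval, each expression in the lemma is at most $1+2(|\xi|-\eta i/2)_+$, where $\xi$ is one of these two sums minus its mean. Bernstein's inequality gives
$$\Pr(|\xi|>x)\le2\exp\{-x^2/(2i+2+x)\}.$$
Hence $E(|\xi|-\eta i/2)_+\le Ce^{-\gamma i}$. Bound the supremum over $i$ by one plus twice the sum of these positive parts. ∎
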